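\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathbb{V}}
\let\P\relax
\DeclareMathOperator{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{The Best Critic for $\delta$ Hindsight Credit Assignment\\ Looks Backward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\delta$ Hindsight Credit Assignment ($\delta$HCA) estimates the advantage of an action by weighting later TD errors with the probability, in hindsight, that the action was taken. Its variance is known to be at most that of the Monte-Carlo estimator when the TD errors are computed from the true value function. We ask which function they should be computed from. With exact hindsight probabilities, the answer is in general not the value function. Up to an additive constant, the best critic at a state is determined by what precedes that state, and ignores every reward that follows it. We give this critic in closed form and show that no unbiased estimator with the same information has lower variance. When no transition is rare, the critic can be learned from a number of episodes logarithmic in the horizon. When the hindsight probabilities are learned from $m$ episodes and the advantage from $n$ others, the asymptotically best critic mixes this one and the value function in the ratio $m:n$.
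\end{abstract}

\section{Advantage Estimation in Hindsight}
Fix a policy $\pi$ and a starting state $S_0=s$, and write $\pi(a)=\pi(a|s)>0$. The hindsight probabilities of \citet{HCA} are $p_k(a|s,s')=\P(A_0=a\mid S_0=s,S_k=s')$. \citet{Young} combines them with the TD errors $\delta_k=R_{k+1}+\gamma\hat V(S_{k+1})-\hat V(S_k)$ to form the $N$-step $\delta$HCA estimator
\begin{equation}\label{dhca}
\hat{\mathcal A}^{\delta HCA}(a)=\frac{\mathbb{I}(A_0=a)}{\pi(a)}\delta_0+\sum_{k=1}^{N-1}\gamma^k\frac{p_k(a|s,S_k)}{\pi(a)}\delta_k .
\end{equation}
Putting $\mathbb{I}(A_0=a)$ in place of each $p_k$ gives the Monte-Carlo (MC) estimator. Young proves that the two have the same mean for every $\hat V$, and that $\delta$HCA has no more variance when $\hat V=V_\pi$.

We simplify the notation in three ways. First, $R_{k+1}$ will stand for the discounted reward $\gamma^kR_{k+1}$. The bootstrap term $\gamma^N\hat V(S_N)$ affects the mean, so we hold it fixed and count it as part of $R_N$.

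Second, we write $X_0=A_0$ and $X_k=S_k$ for $0<k<N$, and let $X_N$ be a single terminal symbol. Later actions are absorbed into the dynamics. An \emph{episode} is $(X_0,R_1,X_1,\dots,R_N,X_N)$, and an \emph{environment} is a law for it of the form
\begin{equation*}
P=\pi(x_0)\prod_{k=1}^NP_k(r_k,x_k\mid x_{k-1}).
\end{equation*}
Actions, states and rewards take finitely many values, and states of probability zero are discarded. The hindsight ratios form vectors $W_k=W_k(X_k)$, indexed by actions, with entries $\P(A_0=a\mid X_k)/\pi(a)$. Thus $W_k=\E[W_0\mid X_k]$, and $W_N$ is the vector of ones $\one$.

Third, we fix a vector of coefficients $c$ and estimate the number
\begin{equation*}
\mu=\sum_ac(a)Q(a),\qquad Q(a)=\E[R_1+\dots+R_N\mid A_0=a].
\end{equation*}
The unit vector $c=e_a$ gives an action value, $c=e_a-\pi$ gives an advantage, and $c=\partial\pi/\partial\theta$ gives a coordinate of the policy gradient update at $s$. We write $w_k=c^\top W_k$.

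\section{The Choice of Critic}
The values of $\hat V$ at times $1,\dots,N-1$ have no effect on the mean of Equation~\ref{dhca}. We are therefore free to choose them to minimize the variance, and the question of this report is what that choice turns out to be.

Like the hindsight probabilities, our critics may depend on the lag and on the credited action. A \emph{critic} $U$ consists of a constant vector $U_0$ and vectors $U_k=U_k(X_k)$ for $0<k<N$, with $U_N=0$. Its estimator is
\begin{equation}\label{estimator}
\hat Q^U=U_0^\top\one+\sum_{k=0}^{N-1}W_k^\top\left(cR_{k+1}+U_{k+1}-U_k\right).
\end{equation}
The critic $U=0$ gives the HCA estimator with sampled rewards. The critic $U_k=c\,\gamma^k\hat V(S_k)$ gives $\sum_ac(a)\hat{\mathcal A}^{\delta HCA}(a)$ plus a known constant.

Our benchmark is the true value function. Let $V_k=\E[R_{k+1}+\dots+R_N\mid X_k]$, so that $V_0=Q(A_0)$. Define $U^\pi_0(a)=c(a)Q(a)$ and $U^\pi_k=cV_k$ for $k\geq1$. The resulting estimator is
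\begin{equation}\label{prospective}
\hat Q^\pi=\mu+\sum_{k=0}^{N-1}w_k\left(R_{k+1}+V_{k+1}-V_k\right),\qquad \sigma_\pi^2=\Var(\hat Q^\pi).
\end{equation}
It satisfies $\E[\hat Q^\pi\mid A_0]=\mu$. Young's estimator with $\hat V=V_\pi$ differs from it by a function of $A_0$, and so has variance at least $\sigma_\pi^2$.

There is good reason to expect $U^\pi$ to be the answer. By Bayes' theorem the entries of $W_k$ are ratios of state distributions, and Equation~\ref{prospective} is the double reinforcement learning estimator of \citet{DRL} with exact inputs. They prove that its variance is the efficiency bound when the ratios are unknown. HCA, however, starts from a model of these ratios, and we will see that $U^\pi$ wastes the information in that model.

\citet{Tang} observe that adding a value function to a density ratio estimator need not reduce its variance, but do not identify the best function to add. Tuning a critic for variance is itself an established idea \citep{Greensmith,MRDR}, and \citet{Zhao} show that exact action values can be suboptimal when several decisions share parameters. The effect studied here is already present for a single decision. \citet{COCOA} and \citet{RHCA} take a different route to lower variance, by conditioning the hindsight probabilities on rewards in place of states.

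\section{The Retrospective Critic}
Our critic is built from two quantities, both known by time $k$:
\begin{equation*}
D_k=W_{k-1}-W_k,\qquad H_k=\sum_{j=1}^kw_{j-1}R_j .
\end{equation*}
The first is the change in hindsight on entering $X_k$. The second is the weighted reward collected so far. Let $B_k(x)$ be the coefficient obtained by regressing $H_k$ on $D_k$ over the ways of arriving at $x$:
\begin{equation*}
B_k(x)=\E[D_kD_k^\top\mid X_k=x]^{+}\,\E[D_kH_k\mid X_k=x],
\end{equation*}
where $+$ denotes the pseudoinverse. Set $B_0=0$, and note that $B_N$ is a constant. The \emph{retrospective critic} is
\begin{equation}\label{retro}
U^*_k(x)=B_N-B_k(x).
\end{equation}
Changing the rewards or the dynamics after time $k$ leaves $B_k$ unchanged. In particular, the difference that $U^*$ assigns to two states at time $k$ does not depend on which of them has the better future.

\begin{theorem}\label{main}
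Let $\sigma_*^2=\Var(\hat Q^{U^*})$. For every critic $U$ we have $\E[\hat Q^U]=\mu$ and
\begin{equation*}
\Var(\hat Q^U)=\sigma_*^2+\sum_{k=1}^N\E\left[\left((U_k-U_0+B_k)^\top D_k\right)^2\right].
\end{equation*}
\end{theorem}

Young's proof splits the variance into uncorrelated TD errors, which requires the true value function. We will split it in the opposite direction of time, which works for every critic. Call a function $f_k(X_{k-1},R_k,X_k)$ a \emph{backward increment at time $k$} if $\E[f_k\mid X_k]=0$. Let $\G_k$ be the $\sigma$-field generated by $X_k,R_{k+1},X_{k+1},\dots,X_N$, and define
\begin{equation*}
g_k=\E[H_k\mid X_k],\qquad \xi_k=g_{k-1}+w_{k-1}R_k-g_k .
\end{equation*}
The function $g_k$ is a prediction about the past, of the kind studied by \citet{Reverse} and \citet{ET}. Part (ii) below restates the usual recursion for state distribution ratios \citep{Xie}.

\begin{lemma}\label{backward}
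\begin{enumerate}
\item[(i)] A backward increment at time $k$ has conditional mean zero given $\G_k$. Backward increments at different times are uncorrelated.
\item[(ii)] For every vector function $C$, the variable $C(X_k)^\top D_k$ is a backward increment at time $k$.
\item[(iii)] So is $\xi_k$. Moreover $H_N=\mu+\sum_{k=1}^N\xi_k$ and $\E[D_k\xi_k\mid X_k]=\E[D_kH_k\mid X_k]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Markov property, every function $Y$ of the episode up to $X_k$ satisfies
\begin{equation}\label{markov}
\E[Y\mid\G_k]=\E[Y\mid X_k].
\end{equation}
This gives the first claim of (i). The second follows because an increment at a time $j>k$ is $\G_k$-measurable.

Equation~\ref{markov} also gives $W_k=\E[W_0\mid\G_k]$. Since $\G_k\subseteq\G_{k-1}$, we get $\E[W_{k-1}\mid\G_k]=W_k$, which proves (ii).

For (iii), write
\begin{equation*}
\xi_k=(H_k-g_k)-(H_{k-1}-g_{k-1}).
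\end{equation*}
By Equation~\ref{markov} the second bracket has mean zero given $\G_{k-1}$, and both $X_k$ and $D_k$ are $\G_{k-1}$-measurable. Hence $\E[\xi_k\mid X_k]=0$, and
\begin{equation*}
\E[D_k\xi_k\mid X_k]=\E[D_k(H_k-g_k)\mid X_k]=\E[D_kH_k\mid X_k],
\end{equation*}
where the last step uses (ii). Summing over $k$ gives $\sum_k\xi_k=H_N-g_N$. Finally, $R_j$ is $\G_{j-1}$-measurable, so $g_N=\sum_j\E[w_{j-1}R_j]=\sum_j\E[w_0R_j]=\mu$.
\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{main})]
Sum Equation~\ref{estimator} by parts, using $U_N=0$ and $\sum_kD_k=W_0-\one$:
\begin{equation}\label{parts}
\hat Q^U=H_N+\sum_{k=1}^NU_k^\top D_k-U_0^\top(W_0-\one)=H_N+\sum_{k=1}^N(U_k-U_0)^\top D_k .
\end{equation}
Let $\eta_k=\xi_k-B_k^\top D_k$. By Lemma~\ref{backward}, this is a backward increment, and it is the residual of the least squares regression of $\xi_k$ on $D_k$ given $X_k$. That is,
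\begin{equation}\label{normal}
\E[\eta_k\mid X_k]=0,\qquad \E[\eta_kD_k\mid X_k]=0 .
\end{equation}
Substituting Lemma~\ref{backward}(iii) into Equation~\ref{parts} gives
\begin{equation}\label{split}
\hat Q^U=\mu+\eta+\ell^U,\qquad \eta=\sum_{k=1}^N\eta_k,\qquad \ell^U=\sum_{k=1}^N(U_k-U_0+B_k)^\top D_k .
\end{equation}
All $2N$ terms of the two sums have mean zero. Terms at different times are uncorrelated by Lemma~\ref{backward}(i), and the two terms at the same time are uncorrelated by Equation~\ref{normal}. Their variances therefore add. Since $U^*_k-U^*_0+B_k=0$, we have $\sigma_*^2=\sum_k\E[\eta_k^2]$, and the result follows.
\end{proof}

We will use the proof again in the following form. Let $\Ls$ be the space of all variables $\sum_{k=1}^NC_k(X_k)^\top D_k$. Then $\eta$ is orthogonal to $\Ls$, and $\ell^U$ ranges over all of $\Ls$ as $U$ varies. So a critic is optimal exactly when its estimator is uncorrelated with $\Ls$. The space $\Ls$ contains every centered function $f(A_0)$, since $f(A_0)=\sum_kv^\top D_k$ for $v(a)=\pi(a)f(a)$. Writing $\ell^\pi$ for $\ell^{U^\pi}$, we obtain
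\begin{equation}\label{gap}
\E[\eta\mid A_0]=\E[\ell^\pi\mid A_0]=0,\qquad \E[(\ell^\pi)^2]=\sigma_\pi^2-\sigma_*^2 .
\end{equation}

The backward-looking form is not an artifact of allowing vector critics. Restrict to $U_k=cu_k$ with $u_k$ scalar, as in Equation~\ref{dhca}, and put $d_k=w_{k-1}-w_k$. Minimizing the formula of Theorem~\ref{main} state by state gives
\begin{equation*}
u_k=b_N-b_k,\qquad b_0=0,\qquad b_k(x)=\frac{\E[d_kH_k\mid X_k=x]}{\E[d_k^2\mid X_k=x]},
\end{equation*}
with $0/0=0$. If there are two actions and $c$ is not a multiple of $\pi$, this scalar critic attains $\sigma_*^2$, because $\pi^\top D_k=0$ makes $D_k$ a fixed vector times $d_k$.

Note also that $U^*$ is linear in $c$. Estimating each action value with its own retrospective critic therefore minimizes the variance of the policy gradient update at $s$ in every direction at once, for any number of actions.

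\begin{corollary}
If $R_1=\dots=R_{N-1}=0$, a critic that is constant before time $N$ is optimal.
\end{corollary}
\begin{proof}
For $k<N$ we have $H_k=0$, so $B_k=0$ and $U_k^*=B_N$.
\end{proof}

Thus, when all reward arrives at the end, the original HCA estimator with a suitable baseline is at least as good as $\delta$HCA with a perfect value function. The next corollary shows that the value function is optimal only in exceptional cases. Its assumption on $\Ls$ says only that critics can do something that baselines cannot.

\begin{corollary}
Fix the dynamics. Suppose that $w_0,\dots,w_{N-1}$ never vanish, and that some element of $\Ls$ is not a function of $A_0$. Then the reward functions $R_k=r_k(X_{k-1},X_k)$ for which $\sigma_\pi=\sigma_*$ form a proper linear subspace. For some reward function, $\sigma_*=0<\sigma_\pi$.
\end{corollary}
\begin{proof}
The variable $\ell^\pi$ is linear in the reward function, so by Equation~\ref{gap} it is enough to prove the last claim. Subtracting a function of $A_0$ from the given element, we find a nonzero $f\in\Ls$ with $\E[f\mid A_0]=0$. Write $f=\sum_kf_k(X_{k-1},X_k)$ and $J_k=\E[\sum_{j>k}f_j\mid X_k]$, so that $J_0=J_N=0$. Set
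\begin{equation*}
R_k=(f_k+J_k-J_{k-1})/w_{k-1}.
\end{equation*}
Then $\E[R_k\mid X_{k-1}]=0$, so every $V_k$ is zero and $\hat Q^\pi=H_N=f$. Hence $\sigma_\pi>0$. Since $-f\in\Ls$, Equation~\ref{parts} provides a critic with $\hat Q^U=0$.
\end{proof}

For a concrete case, consider an agent jittering on a line. Its first step is $A_0=\pm1$, chosen uniformly, and its later steps are fair coin flips. The state $S_k$ is its position, starting from zero, and the reward is the step just taken. With $c(a)=a/2$ we have $\mu=1$, $w_0=A_0$, and $w_k=S_k/k$ for $0<k<N$. The value of every state is zero. For $N\geq2$ the estimators compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
& Estimator & Variance\\
\midrule
MC & $A_0S_N$ & $N-1$\\
HCA, and $\delta$HCA with $V_\pi$ & $1+\sum_{k=1}^{N-1}S_kR_{k+1}/k$ & $\sum_{k=1}^{N-1}1/k$\\
Retrospective & $S_{N-1}S_N/(N-1)$ & $2-1/(N-1)$\\
\bottomrule
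\end{tabular}
\end{center}
The last row comes from $U_k=-cS_k$ for $k<N$, which is minus the reward already collected. To see that it is optimal, note that its estimator is $\G_{N-1}$-measurable, and so is uncorrelated with all increments before time $N$. It is uncorrelated with $D_N$ by the symmetry between left and right.

The example also explains the direction of time. A critic moves reward along the episode without changing the mean. The value function moves it earlier, to the moment when it became predictable, as in reward redistribution \citep{RUDDER}. But the hindsight weights are conditional expectations given less and less information, so it is the later weights that have the smaller variance. The retrospective critic holds reward back so that these weights can be applied to it.

\section{No Unbiased Estimator has Lower Variance than the Retrospective Estimator}
Theorem~\ref{main} compares critics within Equation~\ref{estimator}. We now show that nothing is gained by leaving this family. The competing estimator may depend in any way on $\pi(\cdot|s)$ and on the whole table $p_k(\cdot|s,\cdot)$, and may combine many episodes nonlinearly.

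\begin{theorem}\label{lower}
Let $T$ be a function of $n$ independent episodes. Suppose that $T$ is unbiased for $\mu$ in every environment with the same $\pi$ and the same hindsight probabilities as $P$. Then, under $P$,
\begin{equation*}
\Var(T)\geq\sigma_*^2/n .
\end{equation*}
The average of $\hat Q^{U^*}$, with $U^*$ computed for $P$, is such an estimator and attains the bound.
\end{theorem}

The proof is a Cram\'er--Rao argument, of the kind used for expectations under moment restrictions \citep{Chamberlain,BrownNewey}. The restriction here is a complicated function of the forward transition probabilities, but it is linear in the backward ones.

\begin{proof}
Factor the environment backward from its terminal state, as $P=\prod_k\overleftarrow P_k(x_{k-1},r_k\mid x_k)$. For small $|\epsilon|$, Equation~\ref{normal} shows that each $(1+\epsilon\eta_k)\overleftarrow P_k$ is again a probability kernel. These kernels define the law
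\begin{equation*}
P_\epsilon=P\prod_{k=1}^N(1+\epsilon\eta_k).
\end{equation*}
The time reversal of a Markov chain is Markov, so $P_\epsilon$ is an environment.

Keep the functions $W_k$ of the original environment. By Equation~\ref{normal},
\begin{equation*}
\E_\epsilon[D_k\mid X_k]=\E[(1+\epsilon\eta_k)D_k\mid X_k]=0 .
\end{equation*}
Applying Equation~\ref{markov} under $P_\epsilon$ gives $\E_\epsilon[D_j\mid\G_j]=0$ for every $j$, and hence $\E_\epsilon[W_0\mid X_k]=W_k$ for every $k$. For $k=N$ this says that $A_0$ still has law $\pi$. For the other $k$ it says that the hindsight probabilities are unchanged.

It follows that $\E_\epsilon[T]=\mu(P_\epsilon)=\E_\epsilon[H_N]$, where $H_N$ is the same function of the episode for all $\epsilon$. Differentiate at $\epsilon=0$, using superscripts to index episodes:
\begin{equation*}
\E\left[T\sum_{i=1}^n\eta^i\right]=\E[H_N\eta]\stackrel{(a)}{=}\sigma_*^2,
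\end{equation*}
where (a) is Equation~\ref{split} with $U=0$. The sum $\sum_i\eta^i$ has mean zero and variance $n\sigma_*^2$. The Cauchy--Schwarz inequality gives $\sigma_*^4\leq n\sigma_*^2\Var(T)$, as required. The last claim follows from Theorem~\ref{main}, since any fixed critic is unbiased in all of these environments.
\end{proof}

The MC estimator with any baseline is covered by the theorem, as is any fixed mixture of MC and HCA. Compared with the bound of \citet{DRL}, the theorem shows that knowing the hindsight probabilities is worth exactly $\sigma_\pi^2-\sigma_*^2$.

\section{Learning the Retrospective Critic}
A critic has a number of entries proportional to $N$. Minimizing the sample variance of $\hat Q^U$ directly gives one equation per episode, and so is underdetermined when episodes are long and few. The following procedure avoids this by fitting one time step at a time.

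Start from any critic $U$ and $n$ independent episodes, and set $\hat g_0=0$. For $k=1,\dots,N$, compute in each episode the target
\begin{equation*}
T_k=\hat g_{k-1}(X_{k-1})+w_{k-1}R_k+(U_k-U_0)^\top D_k .
\end{equation*}
Among the episodes with $X_k=x$, let $\hat g_k(x)$ be the mean of $T_k$. Let $\hat\beta_k(x)$ be the slope of the least squares fit, with an intercept, of $T_k$ on $D_k$ in those episodes. We take the slope of smallest norm if there are several, and zero if $x$ is not visited. The new critic $U'$ is defined by
\begin{equation*}
U'_k-U'_0=U_k-U_0-\hat\beta_k,\qquad k=1,\dots,N .
\end{equation*}
No value function is estimated. Whatever the training episodes were, $\hat Q^{U'}$ is unbiased on a fresh episode. Write $\Delta(U)=\Var(\hat Q^U)-\sigma_*^2$ for the excess variance of a critic on such an episode.

\begin{theorem}\label{learn}
Let $q$ be the smallest positive value of $\P(X_{k-1}=x,X_k=x')$ over all $k,x,x'$. There is an event $\mathcal E$ for the training episodes, of probability at least $1-(N/q)e^{-nq/8}$, such that
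\begin{equation*}
\E\left[\Delta(U')\,\mathbb I(\mathcal E)\right]\leq\frac{6\sigma_*^2+2\Delta(U)}{nq}.
\end{equation*}
\end{theorem}

An error in $\hat g_k$ enters every later regression, so one might expect a factor of $N$ in this bound. The proof avoids it by showing that the part of an error that affects a slope is orthogonal to the part that is passed on.

\begin{proof}
Let $\mathcal E_k$ be the event that every pair $(X_{k-1},X_k)=(x,x')$ occurs at least half its expected number of times, and let $\mathcal E=\bigcap_k\mathcal E_k$. At most $N/q$ pairs have positive probability. The Chernoff bound $\P(\mathrm{Bin}(n,p)<np/2)\leq e^{-np/8}$ then gives the stated probability.

Identify each random variable with the vector of its $n$ sampled values, and let $\|\cdot\|$ be the Euclidean norm. On $\mathcal E_k$, all functions $f$ of the pair $(X_{k-1},X_k)$ simultaneously satisfy
\begin{equation}\label{norms}
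\|f\|^2\geq\frac n2\sum_{x,x'}\P(X_{k-1}=x,X_k=x')f(x,x')^2 .
\end{equation}
Let $\mathcal F_k$ be the space of functions $f(X_k)+C(X_k)^\top D_k$. Let $\Pi_k$ be the orthogonal projection of $\mathbb R^n$ onto the functions of $X_k$, and let $\Pi_k+\Pi_k'$ be the orthogonal projection onto $\mathcal F_k$. Then $\Pi_k$ and $\Pi'_k$ are projections with orthogonal ranges.

Put $\beta_k=U_k-U_0+B_k$, $\zeta_k=\eta_k+\beta_k^\top D_k$ and $e_k=\hat g_k-g_k$. Then $T_k=g_k+e_{k-1}+\zeta_k$, and the two fits give
\begin{equation*}
e_k=\Pi_k(e_{k-1}+\zeta_k),\qquad (I-\Pi_k)\left[(\hat\beta_k-\beta_k)^\top D_k\right]=\Pi_k'(e_{k-1}+\eta_k).
\end{equation*}
By Lemma~\ref{backward}(ii), subtracting a function of $X_k$ from $C(X_k)^\top D_k$ cannot decrease its second moment under $P$. Theorem~\ref{main} and Equation~\ref{norms} therefore give, on $\mathcal E$,
\begin{equation}\label{excess}
\Delta(U')\leq\frac2n\sum_{k=1}^N\|\Pi_k'(e_{k-1}+\eta_k)\|^2 .
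\end{equation}

For the rest of the proof, let $\G_k$ refer to all $n$ episodes together. The matrix $\Pi_k$ is $\G_k$-measurable, $e_0=0$, and $\E[\zeta_k\mid\G_k]=0$. By induction, $\E[e_k\mid\G_k]=0$ for every $k$. Since $\Pi_k,\Pi_k',\zeta_k,\eta_k$ and $\mathcal E_k$ are all $\G_{k-1}$-measurable, the cross terms with $e_{k-1}$ vanish in expectation:
\begin{align}
\E\|e_k\|^2&=\E\|\Pi_ke_{k-1}\|^2+\E\|\Pi_k\zeta_k\|^2,\label{carry}\\
\E\left[\mathbb I(\mathcal E_k)\|\Pi_k'(e_{k-1}+\eta_k)\|^2\right]&\leq\E\|\Pi_k'e_{k-1}\|^2+\E\left[\mathbb I(\mathcal E_k)\|\Pi_k'\eta_k\|^2\right].\label{two}
\end{align}
We bound the two terms on the right of Equation~\ref{two} in turn. For the first,
\begin{align*}
\sum_k\E\|\Pi'_ke_{k-1}\|^2
&\stackrel{(a)}{\leq}\sum_k\left(\E\|e_{k-1}\|^2-\E\|e_k\|^2+\E\|\Pi_k\zeta_k\|^2\right)\leq\sum_k\E\|\Pi_k\zeta_k\|^2\\
&\stackrel{(b)}{\leq}\sum_k\sum_x\E[\zeta_k^2\mid X_k=x]\leq\frac1q\sum_k\E[\zeta_k^2]=\frac{\sigma_*^2+\Delta(U)}q .
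\end{align*}
Here (a) uses $\|\Pi_ke\|^2+\|\Pi'_ke\|^2\leq\|e\|^2$ and Equation~\ref{carry}. Step (b) holds because, given $\G_k$, the values of $\zeta_k$ in the episodes that visit $x$ are independent and centered, with variance $\E[\zeta_k^2\mid X_k=x]$.

For the second term, let $\phi_1,\phi_2,\dots$ be a basis of $\mathcal F_k$ that is orthonormal under $P$. At any pair of positive probability, $\sum_j\phi_j^2$ is the largest squared value of a unit vector of $\mathcal F_k$, so it is at most $1/q$. On $\mathcal E_k$, Equation~\ref{norms} shows that the sample Gram matrix of the basis is at least $(n/2)I$. Also $\E[\phi_j\eta_k]=0$ by Equation~\ref{normal}. Since $\|\Pi'_k\eta_k\|\leq\|(\Pi_k+\Pi'_k)\eta_k\|$, we get
\begin{equation*}
\E\left[\mathbb I(\mathcal E_k)\|\Pi_k'\eta_k\|^2\right]\leq\frac2n\sum_j\E\left[\Big(\sum_{i=1}^n\phi_j^i\eta_k^i\Big)^2\right]=2\E\left[\eta_k^2\sum_j\phi_j^2\right]\leq\frac{2\E[\eta_k^2]}q .
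\end{equation*}
These terms sum to $2\sigma_*^2/q$. Substituting both bounds into Equation~\ref{excess} completes the proof.
\end{proof}

The horizon enters only through the probability of $\mathcal E$, for which $n$ of order $q^{-1}\log(N/q)$ is enough. If $nq\geq4$, then repeating the procedure on $j$ fresh batches leaves an expected excess, on the intersection of their events, of at most $12\sigma_*^2/(nq)+2^{-j}\Delta(U)$.

The bound of Theorem~\ref{lower} can therefore be reached asymptotically without knowing $U^*$. Train on $\lfloor\sqrt n\rfloor$ episodes and average $\hat Q^{U'}$ over the rest. This estimator is exactly unbiased. Since $\Delta(U')\to0$ in probability, Equation~\ref{split} shows that $\sqrt n$ times its error converges in distribution to $\mathcal N(0,\sigma_*^2)$.

\section{Variance with Learned Hindsight Probabilities}
The value function does have a property that $U^*$ lacks. Its TD errors have conditional mean zero, so Equation~\ref{prospective} remains unbiased when the hindsight probabilities are wrong. This is the double robustness used by \citet{DRL} and \citet{Tang}. We now determine how to trade this protection against variance.

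Write $W(P')$ for the table of hindsight ratios of a chain $P'$, and $\hat Q^U(W')$ for Equation~\ref{estimator} computed with a table $W'$. All tables have $W_0'=W_0$ and $W'_N=\one$. Suppose that our table is $\hat W=W(\hat P)$, where $\hat P$ draws $X_0$ from $\pi$ and then follows the empirical transition frequencies of $m$ episodes. The rewards of these episodes are not needed.

We estimate $\mu$ from $\hat W$ and from $n$ further independent episodes, with empirical distribution $\tilde P_n$. Call an estimator $F(\tilde P_n,\hat W)$ \emph{smooth} if $F$ is differentiable at $(P,W)$ and $F(P',W(P'))=\mu(P')$ for all environments $P'$ near $P$ with the same $\pi$ and the same support. By Theorem~\ref{main}, the average of $\hat Q^U(\hat W)$ is smooth for every critic $U$. We say that an estimator has \emph{asymptotic variance} $v$ if $\sqrt n$ times its error converges in distribution to $\mathcal N(0,v)$.

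\begin{theorem}\label{mix}
Let $n\to\infty$ and $m/n\to\rho\in(0,\infty)$. The average of $\hat Q^U(\hat W)$ has asymptotic variance
\begin{equation}\label{asym}
\Var(\hat Q^U)+\frac1\rho\E\left[\Var(\hat Q^U-\hat Q^\pi\mid A_0)\right].
\end{equation}
For the critic
\begin{equation*}
U=\frac{\rho\,U^*+U^\pi}{1+\rho}\qquad\text{this equals}\qquad\sigma_\rho^2=\frac{\rho\,\sigma_*^2+\sigma_\pi^2}{1+\rho},
\end{equation*}
and every smooth estimator has asymptotic variance at least $\sigma_\rho^2$.
\end{theorem}

We first need to know how errors in the table propagate. Given vector functions $C_1,\dots,C_N$, define
\begin{equation*}
f=\sum_{k=1}^NC_k^\top D_k,\qquad \bar f=f-\E[f\mid A_0],\qquad \lambda_C(W')=\E\left[\sum_{k=1}^NC_k^\top(W'_{k-1}-W'_k)\right],
\end{equation*}
where the last expectation is under $P$ with the table $W'$ held fixed.

\begin{lemma}\label{table}
\begin{enumerate}
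\item[(i)] For chains $P'$ near $P$ with the same $\pi$, we have $\lambda_C(W(P'))=-\E_{P'}[f]+O(\|P'-P\|^2)$.
\item[(ii)] $\lambda_C(\hat W)=-\frac1m\sum_{i=1}^m\bar f^{\,i}+O_p(1/m)$, where the sum runs over the episodes used for $\hat P$.
\item[(iii)] Every linear function of $W'-W$ equals $\lambda_C(W')$ for some $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The form $\Lambda(P',W')=\E_{P'}[\sum_kC_k^\top(W'_{k-1}-W'_k)]$ is bilinear. By Lemma~\ref{backward}(ii) it vanishes whenever $W'=W(P')$. For such a pair,
\begin{equation*}
0=\Lambda(P,W')+\Lambda(P',W)+\Lambda(P'-P,W'-W).
\end{equation*}
Every state has positive probability, so $W(\cdot)$ is smooth near $P$. This proves (i).

For (ii), we have $\hat P-P=O_p(m^{-1/2})$ as laws of the state sequence, so by (i) it is enough to compute $\E_{\hat P}[f]$. Let $\hat\pi$ be the empirical law of $A_0$. Started from $\hat\pi$, the empirical transitions reproduce the empirical law of each pair $(X_{k-1},X_k)$, by induction on $k$. Since $f$ is a sum of functions of such pairs,
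\begin{equation*}
\E_{\hat P}[f]=\frac1m\sum_if^i-\sum_a(\hat\pi(a)-\pi(a))\E_{\hat P}[f\mid A_0=a].
\end{equation*}
Replacing $\hat P$ by $P$ in the last sum costs $O_p(1/m)$. Since $\E[f]=0$, this gives (ii).

For (iii), any linear function can be written as $\sum_{k=1}^{N-1}\E[\alpha_k(X_k)^\top(W'_k-W_k)]$. On the other hand $\lambda_C(W)=0$, so
\begin{equation*}
\lambda_C(W')=\sum_{k=1}^{N-1}\E\left[(C_{k+1}-C_k)^\top(W_k'-W_k)\right].
\end{equation*}
Take $C_N=0$ and $C_k=\E[C_{k+1}\mid X_k]-\alpha_k$.
\end{proof}

\begin{proof}[\textbf{Proof} (Theorem~\ref{mix})]
Take $C_k=(U_k-U_0)-(U_k^\pi-U_0^\pi)$, so that $f=\hat Q^U-\hat Q^\pi$. Equation~\ref{parts} holds for any table, and $\E[\hat Q^\pi(W')]=\mu$ for any table. Hence $\E[\hat Q^U(W')]=\mu+\lambda_C(W')$. Since $\hat Q^U(W')$ is affine in $W'$, the error of the average is
\begin{equation*}
\frac1n\sum_{i=1}^n(\hat Q^{U,i}-\mu)+\lambda_C(\hat W)+O_p\left((nm)^{-1/2}\right).
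\end{equation*}
The two samples are independent, so Lemma~\ref{table}(ii) and the central limit theorem give Equation~\ref{asym}.

For the mixed critic, $\ell^U=\ell^\pi/(1+\rho)$ and $f=-\rho\,\ell^\pi/(1+\rho)$. By Equation~\ref{gap}, its asymptotic variance is
\begin{equation*}
\sigma_*^2+\frac{\sigma_\pi^2-\sigma_*^2}{(1+\rho)^2}+\frac{\rho(\sigma_\pi^2-\sigma_*^2)}{(1+\rho)^2}=\sigma_\rho^2 .
\end{equation*}

Now let $F$ be any smooth estimator. By Lemma~\ref{table}(iii), its first order expansion at $(P,W)$ is $\mu+\E_{P'}[\varphi]+\lambda_C(W')$, for some centered function $\varphi$ of the episode and some new $C$. By Lemma~\ref{table}(ii), its asymptotic variance is $v=\E[\varphi^2]+\E[\bar f^2]/\rho$.

To bound $v$, let $h=\eta+\ell^\pi/(1+\rho)$. This is a sum of backward increments $h_k$, and $\E[h\mid A_0]=0$. As in Theorem~\ref{lower}, the law $P\prod_k(1+\epsilon h_k)$ is an environment. Under it $A_0$ has law $\pi+O(\epsilon^2)$. Resetting the law of $A_0$ to $\pi$ gives environments $P_\epsilon=P(1+\epsilon h+O(\epsilon^2))$. Theorem~\ref{main}, applied in $P_\epsilon$ with the critic $U^\pi$ of $P$ held fixed, gives
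\begin{equation*}
F(P_\epsilon,W(P_\epsilon))=\mu(P_\epsilon)=\E_{P_\epsilon}\left[\hat Q^\pi(W(P_\epsilon))\right].
\end{equation*}
Differentiate at $\epsilon=0$. On the left we use Lemma~\ref{table}(i). On the right the change in the table contributes nothing, because $\E[\hat Q^\pi(W')]$ does not depend on $W'$. We obtain
\begin{equation*}
\E[\varphi h]-\E[fh]=\E[(\eta+\ell^\pi)h]=\sigma_\rho^2 .
\end{equation*}
Since $f\in\Ls$ is orthogonal to $\eta$, and $\E[\ell^\pi\mid A_0]=0$, we have $\E[fh]=\E[\bar f\ell^\pi]/(1+\rho)$. The Cauchy--Schwarz inequality now gives
\begin{equation*}
\sigma_\rho^4\leq\left(\E[\varphi^2]+\frac{\E[\bar f^2]}\rho\right)\left(\E[h^2]+\frac{\rho\E[(\ell^\pi)^2]}{(1+\rho)^2}\right)=v\,\sigma_\rho^2,
\end{equation*}
so $v\geq\sigma_\rho^2$.
\end{proof}

In terms of the sample sizes, the smallest achievable variance is, to first order,
\begin{equation*}
\frac{\sigma_*^2}n+\frac{\sigma_\pi^2-\sigma_*^2}{n+m}.
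\end{equation*}
With the true value function as its critic, the estimator stays at $\sigma_\pi^2/n$ however large $m$ is. The value function is thus the right critic when the hindsight model rests on little experience compared with the current batch. The more experience the model holds, the further the critic should turn toward the past.

\section{Conclusion}
We have identified the critic that minimizes the variance of the $\delta$HCA estimator of \citet{Young}. Given exact hindsight probabilities, it is a constant minus a regression coefficient of past rewards, and no unbiased estimator with the same information improves on it. The role of the value function is to protect against errors in the hindsight model, and Theorem~\ref{mix} gives the weight that it should receive for this purpose.

Several limitations remain. Like the hindsight model, the retrospective critic depends on the starting state and the lag. The learning guarantee is tabular and weakens when some transitions are rare. Theorem~\ref{mix} is asymptotic, and covers sampling error in the table but not a misspecified model. The lower bounds allow the dynamics to depend on time, and concern estimators that are given the policy and the hindsight probabilities at one starting state.

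An estimator that also knows the policy at later states can subtract the advantages of later actions from the rewards. Theorem~\ref{main} applies to these modified rewards as well, but we have not shown that the resulting combination is optimal among all such estimators. That question, and learning the retrospective critic with function approximation, are natural next steps.

\end{document}
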